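# Optimal Rates for the Approximate Sum Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

The approximate sum rule passes the mean embedding of a measure through an estimated conditional expectation operator. Grünewälder, Gretton and Shawe-Taylor (2013) bounded its risk for finite dimensional RKHSs, in terms of the norm of the estimated operator and up to an approximation error that does not vanish. We remove these restrictions and determine the optimal exponent. Suppose that the density ratio is bounded, the conditional expectation has smoothness $\beta\le1$, the effective dimension has exponent $p<1$, and the input embedding has squared error $n^{-\alpha}$. Then the original estimate, suitably regularised, has squared error of order $n^{-\min\{1,\alpha\beta,(2-p)\beta\}}$. No method that works from the embedding can improve this worst-case rate by more than a logarithmic factor, even if the embedding is exact. We also find the optimal exponent for smooth density ratios. Finally, we show that working with embeddings has a polynomial cost: if the target points themselves are available, the optimal exponent is $\min\{1,\beta/p\}$.

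## 1. Motivation

Operators between reproducing kernel Hilbert spaces (RKHSs) are attractive for inference because they can be chained. Each step receives a mean embedding and returns one, and it needs no other knowledge of the measure behind its input. The basic step is the sum rule. We observe $n$ pairs from $\mathbb P_{X\times Y}$ and receive an approximate embedding $m_X$ of a second measure $\mathbb Q_X$. We want the embedding of the marginal $\mathbb Q_Y$ that results from combining $\mathbb Q_X$ with $\mathbb P_{Y|x}$.

Grünewälder, Gretton and Shawe-Taylor (2013) fit a smooth operator $\mathbf E_n$ by ridge regression and return $\mathbf E_n^*m_X$, which is the estimate of Song et al. (2009). Their convergence theorem (Thm. 4.3, restated as Thm. E.6) assumes finite dimensional RKHSs, a bounded density ratio, and a squared error $n^{-\alpha}$ for $m_X$ with $\alpha\le1$. It bounds the squared error of the output by a multiple of $\|\mathbf E_n\|^2n^{-\alpha}+n^{-1}$, plus a term which persists whenever the conditional expectation is not itself a smooth operator.

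This leaves two questions. How fast can the error decrease when the conditional expectation can only be approximated? And is anything lost by handing over an embedding in place of a measure?

Our main contribution is an answer to both. Let $\beta\in(0,1]$ be the smoothness of the conditional expectation, with $\beta=1$ the well-specified case, and let $p\in(0,1)$ be the exponent of the effective dimension. If the density ratio is only known to be bounded, the minimax exponents of the squared error are as follows.

| Knowledge of $\mathbb Q_X$ | Optimal exponent | For $\beta=p=1/2$ |
|---|---|---|
| embedding with squared error $n^{-\alpha}$ | $\min\{1,\alpha\beta,(2-p)\beta\}$ | $1/2$ if $\alpha=1$ |
| exact embedding | $\min\{1,(2-p)\beta\}$ | $3/4$ |
| $n$ sample points, or $\mathbb Q_X$ itself | $\min\{1,\beta/p\}$ | $1$ |

The original estimate attains the first two rates without logarithmic factors. For the second it uses a regularisation parameter $n^{p-2}$, far below $1/n$. It also attains the second rate from the empirical embedding of $n$ target points. Theorem 3.1 extends the first two rows to smooth density ratios.

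The closest earlier results are upper bounds. Fukumizu et al. (2013) obtain rates between $n^{-2\alpha/3}$ and $n^{-\alpha}$ in a well-specified setting where the density ratio lies in the RKHS. Muandet et al. (2021) and Zenati et al. (2025) analyse estimates of the same form under range conditions. Z. Li et al. (2022) give optimal rates for the conditional expectation in infinite dimensions, but for a kernel that is merely bounded their exponent is at most $\beta$.

For scalar outputs and $n$ target points, Yu and Szepesvári (2012) obtain the exponent $\beta$. F. Li et al. (2020) state the exponent $2\beta/(1+\beta)$, which we discuss in Section 4. Hirshberg et al. (2019) treat the well-specified scalar case under bounds on the eigenfunctions, and show that the smoothness of the regression function and that of the density ratio add up in the bias. The exponent $2-p$ appears, up to logarithms, in the quadrature bounds of Chatalic et al. (2023) for uniformly sampled nodes. We know of no earlier result that identifies it as a limit for all methods that receive an embedding.

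The main text contains the statements and the ideas. All proofs are in the supplement.

## 2. The Approximate Sum Rule

### 2.1. Risk and Approximation Errors

Let $k$ and $l$ be measurable kernels on $X$ and $Y$, bounded by one, with separable RKHSs $\mathcal H_X$ and $\mathcal H_Y$ of any dimension. We write $\phi(x)=k(x,\cdot)$, $\psi(y)=l(y,\cdot)$ and $\mu(x)=\mathbb E[\psi(y)|x]$. The sample $\{(x_i,y_i)\}_{i=1}^n$, $n\ge2$, is iid from $\mathbb P$. We assume that $r=d\mathbb Q_X/d\mathbb P_X$ exists and that $r\le b$. The true embeddings are
$$m_X^*=\mathbb E_{\mathbb Q_X}\phi,\qquad m_Y^*=\mathbb E_{\mathbb Q_X}\mu .$$
The input $m_X\in\mathcal H_X$ is independent of the sample and satisfies $\mathbb E\|m_X-m_X^*\|^2\le\delta^2$. A guarantee that holds only in probability is covered by conditioning on $m_X$.

The natural loss of an estimate $m_Y$ is
$$\mathcal E_m[m_Y]=\sup_{\|h\|\le1}\big(\mathbb E_{\mathbb Q_Y}h-\langle m_Y,h\rangle\big)^2=\|m_Y-m_Y^*\|^2 .$$
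We bound $\mathcal R[m_Y]=(\mathbb E\|m_Y-m_Y^*\|)^2$. By Markov's inequality, $\mathcal E_m\le\mathcal R/\epsilon^2$ with probability at least $1-\epsilon$, so our bounds imply rates in the sense of the 2013 theorem.

Three functions of $\lambda>0$ describe the problem:
$$\begin{aligned}
\mathcal A(\lambda)&=\inf_{\mathbf F}\ \mathbb E_{\mathbb P_X}\|\mu-\mathbf F^*\phi\|^2+\lambda\|\mathbf F\|_{op}^2,\\
\mathcal B(\lambda)&=\inf_{v\in\mathcal H_X}\mathbb E_{\mathbb P_X}(r-v)^2+\lambda\|v\|^2,\\
\mathcal N(\lambda)&=\operatorname{tr}\mathbf C(\mathbf C+\lambda)^{-1},\qquad \mathbf C=\mathbb E_{\mathbb P_X}\phi\otimes\phi .
\end{aligned}$$
The first infimum is over all bounded operators $\mathbf F:\mathcal H_Y\to\mathcal H_X$. The function $\mathcal N$ is the effective dimension (Caponnetto and De Vito, 2007). We always have $\mathcal A\le1$, $\mathcal B\le b$ and $\lambda\mathcal N(\lambda)\le1$.

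### 2.2. Estimation Error

With the kernel matrix $\mathbf K$ and $\mathbf W=(\mathbf K+n\lambda\mathbf I)^{-1}$, the original estimate is
$$m_Y^\lambda=\sum_{i,j=1}^n m_X(x_i)\mathbf W_{ij}\,\psi(y_j).\tag{1}$$

**Theorem 2.1** (Proof in Supp. A.2). *There is an absolute constant $c$ such that for every $\lambda>0$, with $\tau=\max\{\lambda,1/n\}$,*
$$\mathcal R[m_Y^\lambda]\le \frac{cb^2}{n}+c\Big(\mathcal A(\lambda)+\frac1n\Big)\Big(\mathcal B(\lambda)+\frac{\delta^2}{\lambda}+\frac{b^2\tau\mathcal N(\tau)}{n\lambda}\Big).$$
*If $m_X$ is the empirical embedding of at least $n$ iid points from $\mathbb Q_X$, the bound holds without the term $\delta^2/\lambda$.*

To compare this with the 2013 theorem, take $\lambda=\delta^2+1/n$. The bound becomes a multiple of
$$b^2\big(n^{-1}+\mathcal A(\delta^2+n^{-1})\big).$$
This tends to zero with $\delta$ and $1/n$ whenever $\mathcal H_X$ is dense in $L^2(\mathbb P_X)$. In the finite dimensional setting, let $\mathcal E_c[\mathbf F]=\sup_{\|h\|\le1}\mathbb E_{\mathbb P_X}(\mathbb E[h|x]-\mathbf Fh(x))^2$. Every operator $\mathbf F$ then satisfies
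$$\mathcal A(\lambda)\le\dim(\mathcal H_Y)\,\mathcal E_c[\mathbf F]+\lambda\|\mathbf F\|_{op}^2 .$$
We thus recover the earlier rate, with the norm of a fixed comparison operator in place of the random quantity $\|\mathbf E_n\|$.

The faster rates come from the range $\lambda<1/n$. There the randomness of the $x_i$ acts like an additional squared input error $b^2\mathcal N(1/n)/n^2$.

### 2.3. A Recursive Estimate

For very smooth density ratios the term containing $\mathcal N$ can dominate $\mathcal B$. A second estimate avoids it. For $\lambda\ge2/n$ put $\eta=1/(n\lambda)$ and $u_0=0$, and define
$$u_i=u_{i-1}+\eta\big(m_X-u_{i-1}(x_i)\phi(x_i)\big),\qquad \tilde m_Y^\lambda=\frac1n\sum_{i=1}^nu_{i-1}(x_i)\psi(y_i).\tag{2}$$
The recursion is stochastic gradient descent for the density ratio. Like (1), the estimate is a finite rank linear operator applied to $m_X$.

**Theorem 2.2** (Proof in Supp. A.3). *There is an absolute constant $c$ such that for every $\lambda\ge2/n$,*
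$$\mathcal R[\tilde m_Y^\lambda]\le \frac{cb^2}{n}+c\Big(\mathcal A(\lambda)+\frac1n\Big)\Big(\mathcal B(\lambda)+\frac{\delta^2}{\lambda}\Big).$$

## 3. Convergence Rates

### 3.1. The Optimal Exponent

Fix $0<p<1$, $0<\beta\le1$, $0\le\gamma\le1$ and $L\ge64$. Let $\mathfrak P(p,\beta,\gamma)$ be the class of pairs $(\mathbb P,\mathbb Q_X)$ with $r\le L$ and
$$\mathcal N(\lambda)\le L\lambda^{-p},\qquad\mathcal A(\lambda)\le L\lambda^\beta,\qquad\mathcal B(\lambda)\le L\lambda^\gamma\qquad(0<\lambda\le1).$$
The last two conditions follow from the usual source conditions, which place $\mu$ and $r$ in the ranges of the powers $\beta/2$ and $\gamma/2$ of the integral operator of $k$. For $\gamma=0$ the last condition is automatic, and we have the assumption on $r$ of the 2013 theorem. We make no assumption on eigenfunctions.

**Theorem 3.1** (Proof in Supp. B). *Let $0\le\delta\le1$ and $\kappa=\max\{2-p,1+\gamma\}$. There are positive constants $c_1,c_2,n_0$, depending only on $p,\beta,\gamma,L$, with the following properties.*

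*(i) Put $\lambda=\max\{\delta^2,n^{-\kappa}\}^{1/(1+\gamma)}$. Let $m_Y=m_Y^\lambda$ if $\gamma\le1-p$ or $\delta^2\ge1/n$, and let $m_Y=\tilde m_Y^{2\lambda}$ otherwise. For all kernels as in Section 2.1 and all pairs in $\mathfrak P(p,\beta,\gamma)$,*
$$\mathcal R[m_Y]\le c_1\Big(\frac1n+\max\{\delta^2,n^{-\kappa}\}^{\frac{\beta+\gamma}{1+\gamma}}\Big).$$

*(ii) Let $k$ be the linear kernel on the unit ball of $\ell^2$, and let $l(y,y')=yy'$ on $\{-1,1\}$. Let $n\ge n_0$ and let $m_Y$ be any, possibly randomised, function of the sample and of $m_X$. There exist a pair in $\mathfrak P(p,\beta,\gamma)$ and a deterministic $m_X$ with $\|m_X-m_X^*\|\le\delta$ such that, with probability at least $1/4$,*
$$\mathcal E_m[m_Y]\ge c_2\Big(\frac1n+\max\{\delta^2,(n\log n)^{-\kappa}\}^{\frac{\beta+\gamma}{1+\gamma}}\Big).$$

For $\delta^2=n^{-\alpha}$ the optimal exponent is therefore
$$\min\Big\{1,\ \frac{\beta+\gamma}{1+\gamma}\min\{\alpha,\kappa\}\Big\}.$$
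The two bounds agree up to constants when $\alpha<\kappa$, which includes the whole range $\alpha\le1$ of the 2013 theorem. For an exact embedding and $\gamma=0$, the rate $1/n$ can be guaranteed for all kernels if and only if $\beta\ge1/(2-p)$.

### 3.2. Why an Exact Embedding Is Not Enough

Part (ii) applies to $\delta=0$. We describe the construction for $\gamma=0$. Almost all the mass sits on two points that are a small distance $\varepsilon$ apart, in a direction $v$. The answer depends on how $\mathbb Q_X$ divides its mass between them, and the coordinate of $m_X^*$ along $v$ would normally reveal this.

We add about $n^p$ rare points of mass about $1/n$. Each has a coordinate of its own and a small component along $v$. Together these components can cancel a signal of size $n^{p/2-1}$, up to logarithms. The sample cannot reveal the direction of the cancellation, because it is carried by points that are never observed. The individual coordinates keep the conditional expectation smooth.

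The obstruction does not rely on the linear kernel failing to be characteristic. Supp. B.4 gives a fixed characteristic kernel for which it persists as soon as $\delta\ge e^{-n}$.

## 4. The Sum Rule with Target Points

Suppose now that we observe an independent sample $z_1,\dots,z_n$ from $\mathbb Q_X$. We can then change the kernel after seeing the points. Toss fair coins $\omega_i\in\{0,1\}$, and put $\tilde x_i=x_i$ if $\omega_i=1$ and $\tilde x_i=z_i$ otherwise. Define
$$\tilde{\mathbf K}=\tfrac1n\big(k(\tilde x_i,\tilde x_j)\big)_{ij},\qquad\boldsymbol\Gamma=(\tilde{\mathbf K}+n^{-1/p}\mathbf I)^p .$$
Let $a\in\mathbb R^n$ minimise $a^\top\boldsymbol\Gamma a$ subject to $a_i=-1$ whenever $\omega_i=0$, and return
$$\bar m_Y=\frac2n\sum_{i:\,\omega_i=1}a_i\psi(y_i).\tag{3}$$
These are balancing weights as in Kallus (2020) and Hirshberg and Wager (2021), computed for an empirical version of the kernel powers of Steinwart and Scovel (2012).

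**Theorem 4.1** (Proof in Supp. C). *For all kernels as in Section 2.1 and all pairs in $\mathfrak P(p,\beta,0)$,*
$$\mathcal R[\bar m_Y]\le c_3\,n^{-\min\{1,\beta/p\}}(\log n)^2 .$$
*Conversely, take the kernels of Theorem 3.1(ii) and $n$ large. For every estimate, even one that is given $\mathbb Q_X$, there is a pair in the class for which*
$$\mathcal E_m\ge c_4\big(n^{-1}+n^{-\beta/p}(\log n)^{-4}\big)$$
*with probability at least $1/4$. The positive constants $c_3,c_4$ depend only on $p,\beta,L$.*

Since $2-p<1/p$, the target points give a polynomially better worst-case rate than the exact embedding whenever $\beta<1/(2-p)$.

The theorem also bears on the exponent $2\beta/(1+\beta)$, which F. Li et al. (2020, Thm. 1) state for $\beta<1$ without a condition on $p$. For $p<(1+\beta)/2$ the estimate (3) is faster. For $p>(1+\beta)/2$ our lower bound shows that their exponent cannot hold uniformly over $\mathfrak P(p,\beta,0)$.

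## 5. Conclusion

We have determined the optimal exponent of the approximate sum rule in RKHSs of any dimension, with misspecified conditional expectations and inexact inputs. Under a bounded density ratio the original estimate attains it. A polynomial improvement over the class requires more information about $\mathbb Q_X$ than its embedding.

Some questions remain open. For $\alpha\ge\kappa$ the bounds of Theorem 3.1 can differ by a power of $\log n$, and those of Theorem 4.1 do as well. The lower bounds concern the worst case over kernels, so particular kernels and measures may allow faster rates. Our choice of $\lambda$ also uses $p$, $\gamma$ and $\delta$, although it does not use $\beta$.

# SUPPLEMENTARY

## A. Section 2: The Approximate Sum Rule – Proofs

In this section $\lesssim$ hides absolute constants. Note that $b\ge1$ and $\mathbb E_{\mathbb P_X}r^2\le b$. We write $\phi_i=\phi(x_i)$, $r_i=r(x_i)$ and
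$$\hat{\mathbf C}=\frac1n\sum_i\phi_i\otimes\phi_i,\qquad\hat m=\frac1n\sum_ir_i\phi_i,\qquad\zeta_i=r_i\phi_i-m_X^*,\qquad\Delta=m_X-m_X^* .$$
The $\zeta_i$ are iid and centred, and $\mathbb E\,\zeta_i\otimes\zeta_i\preceq b^2\mathbf C$.

For a bounded operator $\mathbf F$ put $g=\mu-\mathbf F^*\phi$ and $\mathcal A_{\mathbf F}=\mathbb E_{\mathbb P_X}\|g\|^2+\lambda\|\mathbf F\|_{op}^2$. Since $\mathcal A(\lambda)\le1$, it suffices to consider operators with $\mathcal A_{\mathbf F}\le2$. These satisfy $\mathbb E_{\mathbb P_X}\|\mathbf F^*\phi\|^2\le6$, and
$$\mathbb E\|\mathbf F^*\Delta\|^2\le\mathcal A_{\mathbf F}\frac{\delta^2}\lambda,\qquad\mathbb E\|\mathbf F^*(\hat m-m_X^*)\|^2\le\frac{6b^2}n.\tag{4}$$

### A.1. Two Lemmas

**Lemma A.1.** *Let $w\in\mathbb R^n$ and $m\in\mathcal H_X$ be functions of $x_1,\dots,x_n$ and $m_X$, and put*
$$V=\frac1n\sum_i(w_i-r_i)^2+\frac1\lambda\Big\|m-\frac1n\sum_iw_i\phi_i\Big\|^2 .$$
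*If $\mathcal A_{\mathbf F}\le2$, then*
$$\mathcal R\Big[\frac1n\sum_iw_i\psi(y_i)\Big]\lesssim\frac{b^2}n+\Big(\mathcal A_{\mathbf F}+\frac1n\Big)\mathbb EV+\mathbb E\|\mathbf F^*(m-m_X^*)\|^2 .$$

*Proof.* As $m_Y^*=\mathbb E_{\mathbb P_X}rg+\mathbf F^*m_X^*$, the error is the sum of $\mathbf F^*(m-m_X^*)$ and
$$\begin{aligned}
T_1&=\frac1n\sum_iw_i\big(\psi(y_i)-\mu(x_i)\big),\\
T_2&=\frac1n\sum_ir_ig(x_i)-\mathbb E_{\mathbb P_X}rg,\\
T_3&=\frac1n\sum_i(w_i-r_i)g(x_i)+\mathbf F^*\Big(\frac1n\sum_iw_i\phi_i-m\Big).
\end{aligned}$$
Given the $x_i$ and $m_X$, the summands of $T_1$ are independent and centred. Hence $\mathbb E\|T_1\|^2\le n^{-2}\mathbb E\sum_iw_i^2\le2(b+\mathbb EV)/n$. The term $T_2$ is a centred iid average, so $\mathbb E\|T_2\|^2\le2b^2/n$. By Cauchy–Schwarz,
$$\|T_3\|\le V^{1/2}\Big(\frac1n\sum_i\|g(x_i)\|^2+\lambda\|\mathbf F\|_{op}^2\Big)^{1/2},$$
and a second application gives $(\mathbb E\|T_3\|)^2\le\mathcal A_{\mathbf F}\,\mathbb EV$. □

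Part (i) of the next lemma is the leave-one-out argument of Mourtada and Rosasco (2022). Part (ii) handles the dependence between $\hat m$ and $\hat{\mathbf C}$ without a logarithmic loss.

**Lemma A.2.** *For $\tau\ge1/n$,*

*(i)* $\ \mathbb E\operatorname{tr}\mathbf C(\hat{\mathbf C}+\tau)^{-1}\le2\mathcal N(\tau)$,

*(ii)* $\ \mathbb E\|(\hat{\mathbf C}+\tau)^{-1/2}(\hat m-m_X^*)\|^2\le6b^2\mathcal N(\tau)/n$.

*Proof.* **(a)** Put $\mathbf G=n(\hat{\mathbf C}+\tau)$ and $\mathbf G_i=\mathbf G-\phi_i\otimes\phi_i$. Then $\mathbf G_i\succeq\mathbf I$ is independent of $x_i$, and $\ell_i=\langle\phi_i,\mathbf G_i^{-1}\phi_i\rangle\le1$. The Sherman–Morrison formula gives $\langle\phi_i,\mathbf G^{-1}\phi_i\rangle=\ell_i/(1+\ell_i)\ge\ell_i/2$. Since $\mathbf M\mapsto\operatorname{tr}\mathbf M(\mathbf M+\tau)^{-1}$ is concave on positive operators,
$$\sum_i\mathbb E\operatorname{tr}\mathbf C\mathbf G_i^{-1}=\sum_i\mathbb E\ell_i\le2\,\mathbb E\operatorname{tr}\hat{\mathbf C}(\hat{\mathbf C}+\tau)^{-1}\le2\mathcal N(\tau).\tag{5}$$
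Together with $\mathbf G^{-1}\preceq\mathbf G_i^{-1}$, this proves (i).

**(b)** Let $Z=\sum_i\zeta_i$, $v=\mathbf G^{-1}Z$ and $S=\mathbb E\langle Z,v\rangle<\infty$. The left side of (ii) equals $S/n$. Put $a_i=\langle\zeta_i,\mathbf G_i^{-1}\zeta_i\rangle$. By (5), $a=\sum_i\mathbb Ea_i\le2b^2\mathcal N(\tau)$.

From $\mathbf G_iv=Z-v(x_i)\phi_i$ we get
$$v=\mathbf G_i^{-1}(Z-\zeta_i)+\mathbf G_i^{-1}\zeta_i-v(x_i)\mathbf G_i^{-1}\phi_i .$$
The first term is independent of the centred variable $\zeta_i$. Therefore
$$S=a-\sum_i\mathbb E\,v(x_i)\langle\zeta_i,\mathbf G_i^{-1}\phi_i\rangle .$$
We have $\langle\zeta_i,\mathbf G_i^{-1}\phi_i\rangle^2\le a_i\ell_i\le a_i$ and $\sum_iv(x_i)^2\le\langle v,\mathbf Gv\rangle=\langle Z,v\rangle$. Cauchy–Schwarz yields $S\le a+\sqrt{aS}\le\frac32a+\frac12S$, and so $S\le3a$. □

### A.2. Proof of Theorem 2.1

**(a)** Let $u=(\hat{\mathbf C}+\lambda)^{-1}m_X$. Evaluating $(\hat{\mathbf C}+\lambda)u=m_X$ at the sample points shows that $m_Y^\lambda=\frac1n\sum_iu(x_i)\psi(y_i)$. We apply Lemma A.1 with $w_i=u(x_i)$ and $m=m_X$. Since $m_X-\hat{\mathbf C}u=\lambda u$,
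$$V=\frac1n\sum_i(u(x_i)-r_i)^2+\lambda\|u\|^2 .$$

**(b)** Split $m_X=\hat m+\Delta+(m_X^*-\hat m)$. The function $(\hat{\mathbf C}+\lambda)^{-1}\hat m$ minimises $\frac1n\sum_i(v(x_i)-r_i)^2+\lambda\|v\|^2$ over $v$. The minimum $\hat{\mathcal B}$ satisfies $\mathbb E\hat{\mathcal B}\le\mathcal B(\lambda)$. By the triangle inequality,
$$V\le3\hat{\mathcal B}+3\|(\hat{\mathbf C}+\lambda)^{-1/2}\Delta\|^2+3\|(\hat{\mathbf C}+\lambda)^{-1/2}(\hat m-m_X^*)\|^2 .$$
Now $(\hat{\mathbf C}+\lambda)^{-1}\preceq(\tau/\lambda)(\hat{\mathbf C}+\tau)^{-1}$, so Lemma A.2(ii) gives
$$\mathbb EV\le3\mathcal B(\lambda)+\frac{3\delta^2}\lambda+\frac{18b^2\tau\mathcal N(\tau)}{n\lambda}.$$
The first claim follows from (4) by taking the infimum over $\mathbf F$.

**(c)** For an empirical embedding, $\mathbb E\,\Delta\otimes\Delta\preceq b\mathbf C/n$. Hence $\mathbb E\|\mathbf F^*\Delta\|^2\le6b/n$. By independence and Lemma A.2(i),
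$$\mathbb E\|(\hat{\mathbf C}+\lambda)^{-1/2}\Delta\|^2\le\frac{2b\tau\mathcal N(\tau)}{n\lambda}.$$
These two bounds replace the two uses of $\delta$. □

### A.3. Proof of Theorem 2.2

With $\mathbf T_i=\mathbf I-\eta\,\phi_i\otimes\phi_i$ and $\eta\le1/2$, the recursion reads
$$u_i=\mathbf T_iu_{i-1}+\eta(r_i\phi_i+\Delta-\zeta_i).$$
By linearity $u_i=u_i'+u_i''+f_i$, where the three sequences start at zero and are driven by $r_i\phi_i$, $\Delta$ and $-\zeta_i$, respectively. Step (a) is the potential argument of Cesa-Bianchi et al. (1996). Steps (d) and (e) use a covariance recursion of the kind found in Bach and Moulines (2013).

**(a)** Fix $v\in\mathcal H_X$, and put $e_i=r_i-u'_{i-1}(x_i)$ and $d_i=r_i-v(x_i)$. As $u_i'=u'_{i-1}+\eta e_i\phi_i$,
$$\|u_i'-v\|^2-\|u'_{i-1}-v\|^2\le2\eta e_i(d_i-e_i)+\eta^2e_i^2\le\eta d_i^2-\tfrac\eta2e_i^2 .$$
Sum over $i$, multiply by $\lambda=1/(n\eta)$, and use $\|u_n'\|^2\le2\|u_n'-v\|^2+2\|v\|^2$. Taking expectations and the infimum over $v$ gives
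$$\mathbb E\Big[\frac1n\sum_ie_i^2+\lambda\|u_n'\|^2\Big]\le4\mathcal B(\lambda).$$

**(b)** Every $u\in\mathcal H_X$ satisfies $\|\mathbf T_iu\|^2\le\|u\|^2-\eta u(x_i)^2$. Hence $\|u_i''\|\le i\eta\|\Delta\|$ and
$$\|u_i''\|^2\le\|u''_{i-1}\|^2-\eta u''_{i-1}(x_i)^2+(2i-1)\eta^2\|\Delta\|^2 .$$
Summing gives $\frac1n\sum_iu''_{i-1}(x_i)^2+\lambda\|u_n''\|^2\le\|\Delta\|^2/\lambda$.

**(c)** Put $w_i=(u'_{i-1}+u''_{i-1})(x_i)$ and $m=\hat m+\Delta$. Summing the two recursions shows that $m-\frac1n\sum_iw_i\phi_i=\lambda(u_n'+u_n'')$. By (a) and (b), $\mathbb EV\le8\mathcal B(\lambda)+2\delta^2/\lambda$. Lemma A.1 and (4) now give the claimed bound for $\frac1n\sum_iw_i\psi(y_i)$. It remains to show that the remainder $R=\frac1n\sum_if_{i-1}(x_i)\psi(y_i)$ satisfies $\mathbb E\|R\|^2\lesssim b^2/n$.

**(d)** We have $f_i=(\mathbf I-\eta\mathbf C)f_{i-1}-\eta\xi_i$, where $\xi_i$ is $(f_{i-1}(x_i)+r_i)\phi_i$ minus its conditional mean given the past. In particular $\mathbb Ef_i=0$. We show by induction that
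$$\mathbb E\,f_i\otimes f_i\preceq b^2\mathbf I,\qquad\mathbb E\,\xi_i\otimes\xi_i\preceq2b^2\mathbf C .$$
The first bound at $i-1$ gives $\mathbb E(f_{i-1}(x)+r(x))^2\le2b^2$ for each fixed $x$. As $x_i$ is independent of $f_{i-1}$, the second bound at $i$ follows. Then
$$\mathbb E\,f_i\otimes f_i\preceq b^2(\mathbf I-\eta\mathbf C)^2+2\eta^2b^2\mathbf C\preceq b^2\mathbf I .$$

**(e)** Let $\mathbf S:\mathcal H_X\to L^2(\mathbb P_X)$ be the inclusion, so that $\mathbf S^*\mathbf S=\mathbf C$. Define $\mathbf D:L^2(\mathbb P_X)\to\mathcal H_Y$ by $\mathbf Df=\mathbb E_{\mathbb P_X}f\mu$. Its Hilbert–Schmidt norm is at most one.

The conditional mean of $f_{i-1}(x_i)\psi(y_i)$ given the past is $\mathbf{DS}f_{i-1}$. By (d), subtracting these means from $R$ leaves a martingale average with second moment at most $b^2/n$. The average of the means is
$$-\frac1n\sum_{j=1}^{n-1}\mathbf{DSM}_j\xi_j,\qquad\mathbf M_j=\eta\sum_{s=0}^{n-1-j}(\mathbf I-\eta\mathbf C)^s .$$
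Since $\mathbf{CM}_j=\mathbf I-(\mathbf I-\eta\mathbf C)^{n-j}$, we have $\|\mathbf{SM}_j\mathbf C^{1/2}\|_{op}\le1$. The $\xi_j$ are martingale differences, so the second moment of this average is at most
$$\frac{2b^2}{n^2}\sum_j\|\mathbf{DSM}_j\mathbf C^{1/2}\|_{\rm HS}^2\le\frac{2b^2}n.\qquad\square$$

## B. Section 3: Convergence Rates – Proofs

From here on, constants may depend on $p,\beta,\gamma,L$.

### B.1. The Upper Bound

By the choice of $\lambda$ we have $\lambda\le1$ and $\delta^2/\lambda\le\lambda^\gamma$. Whenever (1) is used, we also have $\tau^{1-p}/(n\lambda)\le\lambda^\gamma$:

- If $\gamma\le1-p$ and $\lambda\le1/n$, the left side is $n^{-\kappa}/\lambda\le\lambda^\gamma$.
- If $\gamma\le1-p$ and $\lambda>1/n$, it is $\lambda^{-p}/n\le\lambda^{1-p}\le\lambda^\gamma$.
- If $\delta^2\ge1/n$, then $\lambda\ge\lambda^{1+\gamma}\ge1/n$, and it is $\lambda^{-p}/n\le\lambda^{1+\gamma-p}\le\lambda^\gamma$.

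Theorem 2.1 therefore gives $\mathcal R\lesssim n^{-1}+\lambda^{\beta+\gamma}$. In the remaining case $\kappa=1+\gamma$, so $\lambda\ge1/n$. Theorem 2.2 at $2\lambda$ gives the same bound, because $\mathcal A(2\lambda)\le2\mathcal A(\lambda)$ and $\mathcal B(2\lambda)\le2\mathcal B(\lambda)$. This proves Theorem 3.1(i). □

### B.2. Signs That a Sample Cannot Detect

The next lemma uses moment matching, as in Wu and Yang (2016) and, for treatment effects, Zeng et al. (2024). Put
$$D=\lceil\log n\rceil,\qquad q=\frac1{8nD},$$
and let $N\le4n/D$, so that $NqD^2\le1/2$. A *configuration* consists of numbers $t_j\in[1/4,D^2]$ and signs $s_j\in\{-1,1\}$ for $j\le N$. With $\bar s=N^{-1}\sum_js_j$, we call it *good* if
$$\sum_jt_j\le40N\qquad\text{and}\qquad|\bar s|\ge1/16 .$$
A *draw* equals $(j,s_j)$ with probability $qt_j$, and equals a symbol $*$ with the remaining probability.

**Lemma B.1.** *Let $n$ and $N$ exceed an absolute constant. For every randomised rule that guesses the sign of $\bar s$ from $n$ independent draws, there is a good configuration on which it errs with probability at least $1/4$.*

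*Proof.* **(a)** On the nodes $T=\{\frac14,\frac12,1,4,9,\dots,D^2\}$ define $\nu_t=\prod_{u\in T\setminus\{t\}}(1-t/u)^{-1}$. By Lagrange interpolation,
$$\sum_{t\in T}\nu_t\,\pi(t)=\pi(0)\tag{6}$$
for every polynomial $\pi$ of degree at most $D+1$. For $1\le j\le D$,
$$|\nu_{j^2}|=\frac{2(D!)^2}{(D-j)!\,(D+j)!}\cdot\frac1{(4j^2-1)(2j^2-1)}\le\frac2{3j^4}.$$
Euler's product for the sine gives $|\nu_{1/4}|<3.2$ and $|\nu_{1/2}|<2.8$. Thus $Z=\sum_t|\nu_t|$ lies in $[1,8]$, and $\sum_tt|\nu_t|\le4$.

**(b)** Choose a uniform sign $\sigma$. Draw the $t_j$ iid from $|\nu|/Z$ and put $s_j=\sigma\operatorname{sign}\nu_{t_j}$. Then $\mathbb Et_j\le4$ and, by (6), $\mathbb E\,\sigma s_j=1/Z\ge1/8$. By the inequalities of Markov and Chebyshev, the configuration is good and $\operatorname{sign}\bar s=\sigma$, except with probability at most $1/10+256/N\le1/8$.

**(c)** Generate each draw in two stages. First select cell $j$ with probability $qD^2$, and output $*$ if no cell is selected. In cell $j$, output $(j,s_j)$ with probability $t_j/D^2$ and $*$ otherwise. We reveal the selected cells, which can only help the rule. They are independent of $\sigma$ and of the configuration. Given the selected cells and $\sigma$, the outputs of different cells are independent.

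Suppose cell $j$ is selected $M\le D$ times. Consider a pattern in which $i\ge1$ specified draws show $(j,s)$ and the other $M-i$ show $*$. Its probabilities under $\sigma=1$ and $\sigma=-1$ differ by
$$\frac sZ\sum_t\nu_t\,(t/D^2)^i(1-t/D^2)^{M-i},$$
which is zero by (6). The only other pattern shows $*$ throughout, so it too has the same probability under both signs.

The total variation distance between the two laws of the data is therefore at most the probability that some cell is selected more than $D$ times. This is at most
$$N\binom nD(qD^2)^D\le N(e/8)^D\le N/n\le4/D .$$

**(d)** For $D\ge16$, any rule misses $\sigma$ with probability at least $3/8$. By (b), with probability at least $1/4$ the configuration is good and the rule misses the sign of $\bar s$. Some good configuration then has error probability at least $1/4$. □

### B.3. The Lower Bound

We identify $\mathcal H_X$ with $\ell^2$ and $\mathcal H_Y$ with $\mathbb R$. Then $\mu(x)=\mathbb E[y|x]$, and any $\mu$ with values in $[-1,1]$ determines $\mathbb P_{Y|x}$. Let $o,v,e_1,e_2,\dots$ be orthonormal vectors.

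Put $J_\lambda(f)=\inf_\theta\mathbb E_{\mathbb P_X}(f-\langle\theta,\cdot\rangle)^2+\lambda\|\theta\|^2$. Then $\mathcal A(\lambda)=J_\lambda(\mu)$, $\mathcal B(\lambda)=J_\lambda(r)$, and $J_\lambda^{1/2}$ is a seminorm. If $f=\langle\theta,\cdot\rangle$ on the support of $\mathbb P_X$, comparison with $0$ and with $\theta$ gives
$$J_\lambda(f)\le(\mathbb E_{\mathbb P_X}f^2)^{1-a}(\lambda\|\theta\|^2)^a\qquad(0\le a\le1).\tag{7}$$
It suffices to obtain each of the three terms in Theorem 3.1(ii) separately.

**(a) The term in $n\log n$.** For $\gamma=1$ this term is below $1/n$, so let $\gamma<1$. Put
$$p'=2-\kappa=\min\{p,1-\gamma\},\qquad N=\lfloor q^{-p'}\rfloor,\qquad\varepsilon=(q\sqrt N)^{1/(1+\gamma)}\le1 .$$
Since $0<p'<1$, Lemma B.1 applies for large $n$. For a good configuration define the following points and masses.

| Point | $\mathbb P_X$ | $\mathbb Q_X$ | $\mu$ |
|---|---|---|---|
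| $a_j=\frac12(e_j+s_jN^{-1/2}v)$, $j\le N$ | $qt_j$ | $q/4$ | $0$ |
| $a_\pm=\frac12(o\pm\varepsilon v)$ | $\frac12(1-q\sum_jt_j)$ | $\frac12(1-Nq/4)\mp\frac18\varepsilon^\gamma\bar s$ | $\pm\varepsilon^\beta$ |

Both are probability measures. We have $\mathbb P_X(a_\pm)\ge1/4$, $r(a_j)\le1$ and $r(a_\pm)\le5/2$.

The coordinate of $m_X^*$ along $v$ is $\frac18(q\sqrt N-\varepsilon^{1+\gamma})\bar s=0$. Hence
$$m_X^*=\frac q8\sum_je_j+\frac12\Big(1-\frac{Nq}4\Big)o,\qquad m_Y^*=-\frac14\varepsilon^{\beta+\gamma}\bar s .\tag{8}$$
In particular, the exact embedding does not depend on the configuration.

**(b) Membership in the class.** Let $0<\lambda\le1$. Write $\mathbf C=\mathbf C_1+\mathbf C_2$ for the contributions of the $a_\pm$ and of the $a_j$. The first has rank at most two. The second has rank at most $N$ and trace at most $40Nq$. Since $(\mathbf C+\lambda)^{-1}\preceq(\mathbf C_i+\lambda)^{-1}$ and $Nq^p\le1$,
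$$\mathcal N(\lambda)\le2+\min\{N,40Nq/\lambda\}\le2+40N(q/\lambda)^p\le42\lambda^{-p}.$$

Let $\chi(a_\pm)=\pm1$ and $\chi(a_j)=0$. On the support, $\chi=\langle\theta,\cdot\rangle$ with
$$\theta=\frac2\varepsilon\Big(v-N^{-1/2}\sum_js_je_j\Big),\qquad\|\theta\|^2=8/\varepsilon^2 .$$
By (7), $J_\lambda(\varepsilon^a\chi)\le8\lambda^a$ for $0\le a\le1$. As $\mu=\varepsilon^\beta\chi$, we get $\mathcal A(\lambda)\le8\lambda^\beta$.

Next, $r=\rho_01_{\{a_+,a_-\}}+\rho_1\varepsilon^\gamma\chi+r_0$, where $|\rho_0|\le2$, $|\rho_1|\le1/2$, and $r_0$ equals $r$ on the $a_j$ and vanishes on $a_\pm$. The indicator is represented by the vector $2o$. The function $r_0$ is represented by $2\sum_jr(a_j)e_j$, which has squared norm at most $4N$, and $\mathbb E_{\mathbb P_X}r_0^2\le Nq$. So (7) gives $J_\lambda(r_0)\le4Nq^{1-\gamma}\lambda^\gamma\le4\lambda^\gamma$. Altogether,
$$\mathcal B(\lambda)\le(4+\sqrt2+2)^2\lambda^\gamma\le64\lambda^\gamma .$$

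**(c) The reduction.** Given the draws of Lemma B.1, we can simulate a sample from $\mathbb P$ without knowing the configuration. Replace $(j,s_j)$ by $a_j$, replace $*$ by $a_+$ or $a_-$ with equal probability, and generate $y$ from the last column of the table. Run the estimate on this sample with $m_X=m_X^*$ from (8), and use the sign of $-m_Y$ as a guess for the sign of $\bar s$.

For some good configuration the guess is wrong with probability at least $1/4$. In that event,
$$\mathcal E_m[m_Y]\ge(m_Y^*)^2\ge64^{-2}\varepsilon^{2(\beta+\gamma)} .$$
Since $\varepsilon^{2(1+\gamma)}=q^2N\gtrsim(n\log n)^{-\kappa}$, this is the required term.

**(d) The term in $\delta$.** Let $\delta>0$ and $\varepsilon=\delta^{1/(1+\gamma)}$, and keep only the points $a_\pm$. For $\sigma=\pm1$ put
$$\mathbb P_X(a_\pm)=\tfrac12,\qquad\mu=\varepsilon^\beta\chi,\qquad r=1+\sigma\varepsilon^\gamma\chi .$$
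Now $\chi$ is represented by $2v/\varepsilon$. By (7), $\mathcal A(\lambda)\le4\lambda^\beta$ and $\mathcal B(\lambda)\le16\lambda^\gamma$, and clearly $\mathcal N\le2$. We have $m_X^*=(o+\sigma\delta v)/2$, so $m_X=o/2$ is admissible for both signs. The data then have the same law under both signs, while $m_Y^*=\sigma\varepsilon^{\beta+\gamma}$. For one of the signs, $\mathcal E_m\ge\delta^{2(\beta+\gamma)/(1+\gamma)}$ with probability at least $1/2$.

**(e) The term $1/n$.** Let $\mathbb P_X=\mathbb Q_X$ be the point mass at $o$, let $m_X=o$, and let $\mu(o)=\pm1/(4\sqrt n)$. Both pairs lie in the class. The Kullback–Leibler divergence between the laws of the two samples is at most $3/16$. By Pinsker's inequality, every guess of the sign errs with probability at least $1/4$ for one of the pairs. An incorrect sign forces $\mathcal E_m\ge1/(16n)$. □

### B.4. A Characteristic Kernel

Fix $p$ and $\gamma<1$. For each large $n$, let $X_n$ be the finite set of all points that can occur in B.3(a), using new orthonormal vectors for every $n$. On the disjoint union $X=\bigcup_nX_n$ define
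$$k(x,x')=\langle x,x'\rangle+\sum_ne^{-2n}1\{x=x'\in X_n\}.$$
This kernel is bounded by one, since the points have squared norm at most $1/2$. It is characteristic, because its second part separates probability measures on the countable set $X$.

Adding a kernel does not increase the norm of a linear function, so the bounds on $\mathcal A$ and $\mathcal B$ remain valid. The bound on $\mathcal N$ used only ranks and masses. The measures $\mathbb Q_X$ of two configurations have the same linear mean and differ at two points, by at most $1/4$ at each. Their embeddings are therefore within $e^{-n}$ of each other. If $\delta\ge e^{-n}$, one $m_X$ is admissible for all configurations, and B.3(c) applies unchanged. □

## C. Section 4: The Sum Rule with Target Points – Proofs

### C.1. The Upper Bound

Put $\rho=n^{-1/p}$. The $\tilde x_i$ are iid from $(\mathbb P_X+\mathbb Q_X)/2\le L\,\mathbb P_X$.

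**(a) The trace of $\boldsymbol\Gamma$.** Let $n(s)$ be the number of eigenvalues of $\tilde{\mathbf K}$ that exceed $s$. The covariance operator of the $\tilde x_i$ is at most $L\mathbf C$. By the concavity used in (5) and monotonicity of the same trace function, for $s\le1$,
$$\mathbb E\,n(s)\le2\,\mathbb E\operatorname{tr}\tilde{\mathbf K}(\tilde{\mathbf K}+s)^{-1}\le2\mathcal N(s/L)\lesssim s^{-p}.$$
All eigenvalues are at most one, and $(x+\rho)^p\le2\max\{x,\rho\}^p$. Hence
$$\mathbb E\operatorname{tr}\boldsymbol\Gamma\le2n\rho^p+2\int_\rho^1ps^{p-1}\,\mathbb E\,n(s)\,ds\lesssim\log n .$$

**(b) The weights.** Given all the $\tilde x_i$, the coins are independent, and $\omega_i=1$ with probability $1/(1+r(\tilde x_i))$. The vector $a_i^\circ=\omega_ir(\tilde x_i)-(1-\omega_i)$ is feasible. Its entries are conditionally independent and centred, with variances $r(\tilde x_i)\le L$. Therefore
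$$\mathbb E\,a^\top\boldsymbol\Gamma a\le\mathbb E\,a^{\circ\top}\boldsymbol\Gamma a^\circ\le L\,\mathbb E\operatorname{tr}\boldsymbol\Gamma\lesssim\log n .$$

**(c) Smoothness on the sample.** For $\|h\|\le1$ let $f_h\in\mathbb R^n$ have entries $\langle h,\mu(\tilde x_i)\rangle$. The minimum of the ridge objective is
$$\frac snf_h^\top(\tilde{\mathbf K}+s)^{-1}f_h=\min_{v\in\mathcal H_X}\frac1n\sum_i\big(f_{h,i}-v(\tilde x_i)\big)^2+s\|v\|^2 .$$
Choosing $v=\mathbf Fh$ shows that its supremum over $h$ has expectation at most $L\mathcal A(s)\lesssim\min\{1,s^\beta\}$.

Put $U=\sup_{\|h\|\le1}\frac1nf_h^\top\boldsymbol\Gamma^{-1}f_h$. From the formula
$$\boldsymbol\Gamma^{-1}=\frac{\sin\pi p}\pi\int_0^\infty s^{-p}(\tilde{\mathbf K}+\rho+s)^{-1}ds$$
we obtain
$$\mathbb EU\lesssim\rho^{\beta-1}\int_0^\rho s^{-p}ds+\int_\rho^1s^{\beta-p-1}ds+\int_1^\infty s^{-p-1}ds\lesssim\max\{1,n^{1-\beta/p}\}\log n .$$

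**(d) The error.** We have
$$\bar m_Y-m_Y^*=\frac2n\sum_{\omega_i=1}a_i\big(\psi(y_i)-\mu(x_i)\big)+\frac2n\sum_{i=1}^na_i\mu(\tilde x_i)+\Big(\frac2n\sum_{\omega_i=0}\mu(z_i)-m_Y^*\Big).$$
The weights do not depend on the $y_i$, and $\boldsymbol\Gamma\succeq\mathbf I/n$. So the first term has second moment at most $4n^{-1}\mathbb E\,a^\top\boldsymbol\Gamma a\lesssim n^{-1}\log n$. The third term is a centred iid average with second moment at most $2/n$.

The second term has norm at most $2(U\,a^\top\boldsymbol\Gamma a/n)^{1/2}$. By Cauchy–Schwarz, (b) and (c), the square of its expected norm is $\lesssim n^{-\min\{1,\beta/p\}}(\log n)^2$. □

### C.2. The Lower Bound

The term $1/n$ follows from B.3(e). For the other term we use Lemma B.1 with $N=\lfloor4n/D\rfloor$, so that $Nq\asymp D^{-2}$. Put $\vartheta=N^{-1/p}/q$, which is at most one for large $n$ because $p<1$.

For a good configuration let $a_j=\sqrt\vartheta\,e_j$ and
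$$\mathbb P_X(a_j)=qt_j,\qquad\mathbb Q_X(a_j)=q/4,\qquad\mu(a_j)=N^{-\beta/(2p)}s_j .$$
Both measures place their remaining mass at $o$, where $\mu(o)=0$. Then $r\le2$, and $\mathbb Q_X$ does not depend on the configuration. As in B.3(b),
$$\mathcal N(\lambda)\le1+40N(q\vartheta/\lambda)^p=1+40\lambda^{-p}.$$
The function $\mu$ is represented by a vector of squared norm $N^{1-\beta/p}/\vartheta\le N^{(1-\beta)/p}$, and $\mathbb E_{\mathbb P_X}\mu^2\le N^{-\beta/p}$. By (7), $\mathcal A(\lambda)\le\lambda^\beta$. The pair therefore lies in $\mathfrak P(p,\beta,0)$.

A sample from $\mathbb P$ can again be simulated from the draws, and $m_Y^*=\frac14Nq\,N^{-\beta/(2p)}\bar s$. By Lemma B.1, for some good configuration the estimate has the wrong sign with probability at least $1/4$. In that event
$$\mathcal E_m\gtrsim N^{-\beta/p}D^{-4}\gtrsim n^{-\beta/p}(\log n)^{-4}.\qquad\square$$
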